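# A Short Proof That Light Mutual Min Recovers the Equivalence Class of a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The light mutual min (LMM) algorithm of Mahdi and Mezey (2013) learns the skeleton and the completed partially directed acyclic graph (CPDAG) of a faithful Gaussian Bayesian network in the large sample limit. The published proof combines five lemmas with an imported characterization of v-structures and with Meek's completeness theorem, whose proof rests on chordal graphs and join trees. In this paper, we give a simpler proof. A single pair of inequalities for the posteriors yields the skeleton and the v-structures directly. Completeness of the orientation rules then follows from one induction that deletes a sink, with no use of chordality. The conclusion holds almost surely and covers the algorithm's intermediate corrections and estimated priors.

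**Keywords:** Bayesian networks, constraint-based learning, asymptotic correctness, orientation rules

## 1. Introduction

Constraint-based methods reconstruct a Bayesian network from the conditional independences found in data (Pearl, 1988; Spirtes et al., 2001). They usually find the adjacencies first, then the v-structures, and finally the arrows that these force. The basic guarantee for such a method is that, given enough observations, it returns exactly the equivalence class of the generating network.

Mahdi and Mezey (2013) stated this guarantee for LMM. Their algorithm scores an edge by multiplying evidence from its two ends, and it lets a node ignore some of its neighbors when choosing conditioning sets. These features matter in small samples, but they need very little attention in the limit. Most of the mathematics behind the guarantee lies in the last stage, which the original proof delegates to Meek (1995). We shorten the first two stages and replace the machinery of the last.

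## 2. Contribution

We prove the skeleton and CPDAG guarantees (Lemmas 17 and 18 of Mahdi and Mezey, 2013) without using any of that paper's lemmas, and without Meek's theorem. The main simplification comes from the choice of induction hypothesis. Instead of showing that one undirected edge can be given a prescribed direction, we show that one node can be given a prescribed parent set. This stronger statement survives the deletion of a sink, and the orientation rules are just what the induction step requires.

Section 3 fixes notation and lists the classical results we use. Section 4 reviews earlier proofs. Section 5 describes the algorithm and states the theorem. Section 6 compares the arguments and credits the ideas borrowed. The complete proof is in Appendix A.

## 3. Definitions and Preliminaries

Graphs are finite and have at most one edge between two nodes. An edge is an arrow $a\to b$ or is undirected, $a-b$. We write $N(v)$ for the nodes adjacent to $v$, and $N[v]=N(v)\cup\{v\}$. Nodes called nonadjacent are distinct. In a directed acyclic graph (DAG), a *sink* is a node with no outgoing arrow, and a *topological order* lists every parent before its children.

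**Definition 1 (Skeleton and V-Structure)** *The skeleton of a DAG is obtained by forgetting directions. A triple $(x,w,y)$ is unshielded if $x$ and $y$ are nonadjacent neighbors of $w$. An unshielded triple is a v-structure if $x\to w\leftarrow y$.*

**Definition 2 (D-Separation)** *An interior node of a path is a collider if both of its path edges point to it. The path is open given $Z$ if each collider is in $Z$ or has a descendant in $Z$, and no other interior node is in $Z$. Nodes $x,y\notin Z$ are d-separated by $Z$ if no path between them is open.*

**Definition 3 (Faithful Bayesian Network)** *A DAG $G$ and a distribution $P$ form a Bayesian network if each variable $y$ is independent of its other non-descendants given its parents $pa(y)$. The network is faithful if $x\perp\!\!\!\perp y\mid Z$ holds only when $Z$ d-separates $x$ and $y$.*

In particular, if $x$ and $y$ are nonadjacent and $x$ precedes $y$ in a topological order of $G$, then

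$$x\perp\!\!\!\perp y\mid pa(y). \tag{1}$$

**Definition 4 (CPDAG)** *Two DAGs are equivalent if they have the same d-separations. The CPDAG of $G$ keeps the arrows of $G$ that occur in every equivalent DAG and leaves the other edges undirected.*

Besides Stirling's formula, we use two classical results.

**Theorem 5 (Verma and Pearl, 1990)** *Equivalent DAGs are exactly those with a common skeleton and common v-structures.*

**Theorem 6 (Hartman and Wintner, 1941, Iterated Logarithm)** *Almost surely, the average of $n$ i.i.d. variables of finite variance differs from their expectation by $O(\sqrt{\log\log n/n})$.*

## 4. Existing Correctness Proofs

Following Tsamardinos et al. (2006), Mahdi and Mezey (2013) use four lemmas to show that forward selection finds all true edges and backward elimination removes the others. Their fifth lemma identifies the v-structures through a characterization from Neapolitan (2004), and then invokes Meek (1995).

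Meek's completeness proof takes five further lemmas. It first analyzes each way in which an arrow may have been produced. It then shows that the undirected part of the graph is chordal, obtains join trees from Beeri et al. (1983), and converts orders on these trees into orders on the nodes. The description of CPDAGs by Andersson et al. (1997) also goes through chordal graphs. Venkateswaran and Perković (2024) reprove the version of Meek's theorem with background knowledge, in a wider setting, again with join trees.

The statistical step of the original proof needs a supplement. It deduces that a posterior of dependence tends to zero from the fact that a sample partial correlation does. This requires a rate, since a sample partial correlation of $n^{-1/4}$ would send the posterior to one. Lemma 8 supplies the missing estimate.

## 5. Methods: The LMM Algorithm and Its Guarantee

The algorithm in this section is due to Mahdi and Mezey (2013).

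### 5.1 Joint Criterion of Dependence

Given $n$ observations, let $\hat\rho$ be the sample partial correlation of $x$ and $y$ given $Z$, and put $\kappa=n-|Z|-1$. With priors $\pi_0+\pi_A=1$, the posterior of dependence is

$$q(x,y\mid Z)=\frac{\pi_A/2}{\pi_A/2+\pi_0f(\hat\rho)},\qquad f(r)=\frac{\Gamma(\kappa/2)}{\sqrt\pi\,\Gamma((\kappa-1)/2)}(1-r^2)^{(\kappa-3)/2}.$$

Each node $x$ keeps a list $CP_x$ of some of its current neighbors. The one-sided and joint scores are

$$m_x(y)=\min_{Z\subseteq CP_x\setminus\{y\}}q(x,y\mid Z),\qquad J(x,y)=m_x(y)\,m_y(x).$$

### 5.2 Skeleton Recovery

LMM takes a threshold $\gamma$ and a tolerance $\omega$, and starts with no edges and empty lists. Adding the edge $xy$ puts $y$ in $CP_x$ if $m_x(y)>m_y(x)-\omega$, and likewise with $x$ and $y$ exchanged. Deleting the edge removes each end from the other's list.

1. *Forward phase.* While some absent edge has $J\ge\gamma$, add one with the largest score.
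2. *Backward phase.* While some present edge has $J\le\gamma$, delete one with the smallest score.

The full version makes three corrections after every third addition. OPT1 may delete one edge. OPT2 may add a current neighbor to a list. OPT3 may remove a node $y$ from a list $CP_x$, but only if $m_x(y)<m_y(x)-\omega$. Our proof holds however these corrections are selected. As in the original guarantee, the optional limits on the number of edges are not imposed.

### 5.3 Extension to the Equivalence Class

For each unshielded triple $(x,w,y)$ of the skeleton, the procedure LMM_EO computes

$$CD^+=\min_{Z\subseteq N(x),\,w\in Z}q(x,y\mid Z)\;\cdot\min_{Z\subseteq N(y),\,w\in Z}q(x,y\mid Z),$$

and the analogous product $CD^-$ with $w\notin Z$ in both minima. Triples with $CD^+>CD^-$ are accepted. In decreasing order of $CD^+-CD^-$, each accepted triple is oriented $x\to w\leftarrow y$ unless this conflicts with an arrow already placed. Then, for as long as possible, an edge $i-j$ is replaced by $i\to j$ when one of the following holds.

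- **R1:** $k\to i$ for some $k$ nonadjacent to $j$.
- **R2:** A directed path leads from $i$ to $j$.
- **R3:** $i-k\to j$ and $i-l\to j$ for some nonadjacent $k,l$.
- **R4:** $i-k\to l\to j$ for some $k$ nonadjacent to $j$ and some $l$ adjacent to $i$.

### 5.4 Conventions for the Published Pseudocode

At three points we read the pseudocode in the way that its original proof requires.

1. Stopping conditions are checked before each iteration. A literal repeat-until loop would always delete an edge, and so would fail on the network $x\to y$.
2. An accepted triple is skipped only because of an opposite arrow. If any existing arrow blocked it, a node with three pairwise nonadjacent parents would receive only two of its arrows, and R1 would misdirect the third.
3. R3 and R4 carry the side conditions of Meek (1995), to whom the source attributes the rules. These conditions are missing or misprinted there.

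### 5.5 Asymptotic Correctness

The assumptions are those of the original proof.

- **A1:** The observations are i.i.d. from a fixed Bayesian network $(G,P)$.
- **A2:** The network is faithful and $P$ is Gaussian. Its covariance is nonsingular, so that all partial correlations are defined.
- **A3:** A partial correlation vanishes exactly when the corresponding conditional independence holds. (This follows from A2.)

The prior $\pi_A$ may depend on the data, provided that it stays in a fixed compact subinterval of $(0,1)$. The estimate used by Mahdi and Mezey has this property.

**Theorem 7 (Correctness of LMM)** *Assume A1–A3, and fix $\gamma\in(0,1)$ and $\omega>0$. Almost surely, for all sufficiently large $n$, LMM halts with the skeleton of $G$, with or without OPT1–3, and LMM_EO then returns the CPDAG of $G$.*

In particular, the probability of exact recovery tends to one.

## 6. Comparison

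| Step | Original proof and the results it imports | This paper |
|---|---|---|
| Posteriors | Limit asserted without a rate | One log-odds estimate (Lemma 8) |
| Skeleton | Four lemmas, with OPT1–3 not discussed | One lemma, including OPT1–3 and termination (Lemma 9) |
| V-structures | Imported characterization | One path and one separating set (Lemma 10) |
| Remaining arrows | Meek's five lemmas, chordality and join trees | One induction (Lemma 12) |

A reader who takes Meek's theorem as given, as the original proof does, can stop after Lemma 10.

Several ingredients are borrowed. Lemma 8 uses the iterated logarithm argument familiar from model selection (Hannan and Quinn, 1979). Lemma 9 condenses the forward and backward argument of Mahdi and Mezey (2013). The use of a parent set in Lemma 10 is standard and appears, for example, in Ramsey et al. (2006).

The statement of Lemma 12 is essentially the sufficiency half of Theorem 1 of Fang and He (2020), which extends Lemma 3.1 of Maathuis et al. (2009). Those results belong to the theory built on Meek's theorem. Sink deletion is due to Dor and Tarsi (1992), and was recently used in a minimality argument by Burkovskaya and Starkov (2026). The last step of the lemma is a covered edge reversal (Chickering, 1995). What we have not seen elsewhere is the direct induction that proves the parent set statement from the four rules and obtains completeness as a consequence.

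## 7. Conclusion

Once the posteriors lie on the correct sides of two fixed numbers, the rankings and corrections in LMM have no effect on its output. The remaining question, whether the orientation rules find every compelled arrow, can be settled by examining the neighborhood of a sink. Together these observations give an elementary proof of the whole guarantee.

## Appendix A. Proof of Correctness

**Lemma 8** *Almost surely, $q(x,y\mid Z)$ tends to $0$ if $x\perp\!\!\!\perp y\mid Z$ and to $1$ otherwise.*

**Proof** The log prior odds are bounded, and $\Gamma(\kappa/2)/\Gamma((\kappa-1)/2)\sim\sqrt{n/2}$. Hence

$$2\log\frac{1-q}{q}=\log n+(\kappa-3)\log(1-\hat\rho^2)+O(1).$$

By Theorem 6, applied to the coordinates and their pairwise products, the sample covariance has error $O(\sqrt{\log\log n/n})$ almost surely. The partial correlation $\rho$ is a smooth function of a nonsingular covariance, so $\hat\rho-\rho$ obeys the same bound. If $\rho=0$, the middle term on the right is $O(\log\log n)$, and $q\to0$. If $\rho\ne0$, that term is eventually below $-cn$ for some $c>0$, and $q\to1$. ■

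Put $\theta=\max\{\sqrt\gamma,\,1-\omega\}<1$. There are finitely many choices of $(x,y,Z)$, so almost surely, for all large $n$,

$$q(x,y\mid Z)<\gamma\ \text{ if }x\perp\!\!\!\perp y\mid Z,\qquad q(x,y\mid Z)>\theta\ \text{ otherwise}. \tag{2}$$

Fix a sample that satisfies (2). Each of the scores $J$, $CD^+$ and $CD^-$ is a product of two minima of posteriors. Therefore *a score is below $\gamma$ if one of the sets it inspects makes $x$ and $y$ independent, and is above $\gamma$ otherwise.*

### A.1 Correctness of Skeleton Recovery

**Lemma 9** *Under (2), LMM halts with the skeleton of $G$.*

**Proof** The forward phase deletes at most one edge for every three it adds, and the backward phase only deletes. So both halt.

Let $xy$ be a true edge. By faithfulness no set makes its ends independent, so $m_x(y),m_y(x)\in(\theta,1]$ whatever the lists are. Thus, at all times,

$$J(x,y)>\gamma\qquad\text{and}\qquad|m_x(y)-m_y(x)|<\omega.$$

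By the first inequality, the edge is present when the forward phase ends and is never deleted afterward. By the second, it enters both lists whenever it is added, and OPT3 removes it from neither.

Hence $pa(y)\subseteq CP_y$ for every $y$ throughout the backward phase. By (1), every false edge then has $J<\gamma$, so the phase cannot end while one is present. ■

### A.2 Correctness of V-Structure Recovery

**Lemma 10** *Under (2), the arrows that LMM_EO places before applying R1–R4 are exactly those of the v-structures of $G$.*

**Proof** Let $(x,w,y)$ be unshielded, with $x$ before $y$ in a topological order. If it is a v-structure, the path through $w$ is open given every set inspected by $CD^+$. If not, that path is open given every set inspected by $CD^-$. By faithfulness, the score in question exceeds $\gamma$, and by (1) it does not inspect $pa(y)$. Since $pa(y)\subseteq N(y)$, the other score does inspect this set, and so is below $\gamma$.

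The accepted triples are therefore exactly the v-structures. Their arrows all belong to $G$, so no conflict occurs. ■

### A.3 Correctness of CPDAG Recovery

Let $H$ be a partially directed graph. Call $H$ *closed* if none of R1–R4 applies to it. An *extension* of $H$ is a DAG obtained by directing its undirected edges, such that both arrows of each v-structure were already in $H$. Below, arrows and undirected edges refer to $H$ unless a DAG is named.

A closed graph $H$ with an extension $D$ has three immediate properties.

- **(F1)** If $a\to b\to c$ and $a,c$ are adjacent, then $a\to c$. This follows from R2 and acyclicity.
- **(F2)** If $s$ is a sink of $D$ and $a,b\in N(s)$ are nonadjacent, then $a\to s\leftarrow b$, because this is a v-structure of $D$. In particular, $u-s$ implies $N[s]\subseteq N[u]$.
- **(F3)** If $s$ is a sink of $D$, then $H\setminus s$ is closed and has the extension $D\setminus s$. Any extension of $H\setminus s$ becomes an extension of $H$ when $s$ is restored as a sink, since this creates no cycle and adds only the v-structures that $D$ has at $s$.

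**Definition 11 (Admissible Parent Set)** *A set $Q\subseteq N(v)$ is admissible for $v$ if*

*(i) no arrow runs from $N[v]\setminus Q$ into $Q\cup\{v\}$, and*

*(ii) $a\to v\leftarrow b$ for all nonadjacent $a,b\in Q$.*

**Lemma 12** *Let $H$ be closed and have an extension. If $Q$ is admissible for $v$, then $Q$ is the parent set of $v$ in some extension.*

**Proof** We use induction on the number of nodes. Write $K=Q\cup\{v\}$. If some extension has a sink outside $K$, delete that sink. The set $Q$ stays admissible, so induction and (F3) finish the proof. Assume, then, that all sinks of all extensions lie in $K$.

Fix an extension $D$ and a sink $s$ of $D$. Then

$$K\subseteq N[s]\subseteq N[v].$$

This is clear if $s=v$. Otherwise $s\in Q$, and we have $v-s$ because $s$ is a sink and (i) forbids $v\to s$. Now (ii) gives the first inclusion and (F2) the second.

Let $u$ be the last node of $N[s]\setminus K$ in a topological order of $D$, or let $u=v$ if this set is empty. By this choice and (i),

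$$\text{no arrow runs from }u\text{ into }N[s]. \tag{3}$$

It suffices to find an extension in which $u$ has parent set $N[s]\setminus\{u\}$. Indeed, if $u\notin K$, that extension would have no sink in $K$, contrary to our assumption. So $u=v$ and $N[s]=K$, and the parent set is $Q$.

If $u=s$, take $D$. This also covers a graph with one node. Otherwise $u-s$ by (3), and $Q'=N(s)\setminus\{u\}$ lies in $N(u)$ by (F2). We check that $Q'$ is admissible for $u$ in $H\setminus s$.

*Condition (i).* By (3), a violation would be an arrow $r\to a$ with $r\in N(u)\setminus N[s]$ and $a\in N(s)$. As $s$ is a sink and R1 does not apply, $a\to s$. In particular $a\ne u$, so $a$ is adjacent to $u$. Each possibility for the edge between $u$ and $r$ is now excluded:

- If $r\to u$, then R1 applies to $u-s$.
- If $u-r$, then R4 applies to $u-s$, through $u-r\to a\to s$.
- If $u\to r$, then $u\to a$ by (F1), contrary to (3).

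*Condition (ii).* Let $a,b\in Q'$ be nonadjacent, so that $a\to s\leftarrow b$ by (F2). By (3), neither of the edges $ua$, $ub$ points away from $u$. If both were undirected, R3 would apply to $u-s$. If exactly one were undirected, R1 would apply to it. Hence $a\to u\leftarrow b$.

By induction and (F3), $H$ has an extension in which $u$ has parent set $Q'$ and $s$ has parent set $Q'\cup\{u\}$. Reverse its arrow $u\to s$, which is undirected in $H$. A new cycle would enter $s$ from $Q'$, so it would require an old directed path from $u$ to one of its own parents, which is impossible. No new v-structure appears, since $s$ is adjacent to all of $Q'$. The result is an extension in which $u$ has parent set $Q'\cup\{s\}=N[s]\setminus\{u\}$. ■

**Proof of Theorem 7** Almost surely (2) holds for all large $n$. By Lemmas 9 and 10, the rules then start from the skeleton of $G$ with exactly its v-structures directed. Each application directs an edge, so the process ends at a closed graph $H$.

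*Every arrow of $H$ belongs to every DAG $D$ equivalent to $G$.* This holds for the initial arrows by Theorem 5. Suppose that it holds so far, and that a rule places $i\to j$ while $D$ has $j\to i$. For R2, this gives a cycle in $D$. For R1, $D$ contains $k\to i\leftarrow j$. For R3 and R4, acyclicity forces $D$ to contain $k\to i\leftarrow l$ and $k\to i\leftarrow j$, respectively. In each of these three cases, a v-structure of $D$, and hence of $G$, uses an edge that is still undirected. This contradicts Lemma 10.

It follows that $G$ is an extension of $H$. All extensions of $H$ have the same skeleton and v-structures, so by Theorem 5 they are all equivalent to $G$.

*Every undirected edge of $H$ takes both directions among these extensions.* For any node $v$, the set $Q=\{a:a\to v\text{ in }H\}$ is admissible. Condition (ii) is immediate. For (i), any $r\in N[v]$ with an arrow into $Q\cup\{v\}$ differs from $v$ and satisfies $r\to v$, directly or by (F1), so $r\in Q$. Lemma 12 thus gives an extension that directs every undirected edge at $v$ away from $v$. Applying this at each end of an undirected edge gives both directions.

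Therefore $H$ is the CPDAG of $G$. ■
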